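# UZAWA METHODS BEYOND THE $O(1/k^2)$ RATE FOR SEPARABLE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linearly constrained strongly convex model whose black-box objective is a sum of $N$ functions of $d$ variables each, with $d$ fixed. An Uzawa iteration announces one multiplier to all blocks and receives their minimizers and objective values. We count these iterations, but not the work of choosing the multipliers. Given a bound on an optimal multiplier, we construct a randomized method whose worst-case rate is $O(k^{-2-\max\{2/(d-1),\,4/(d+2)\}})$ for $d\ge2$, up to logarithmic factors. For $d=1$ it reaches accuracy $\epsilon$ in $\operatorname{polylog}(N/\epsilon)$ iterations. The method works for every constraint matrix and does not use the strong convexity modulus, but it may announce negative multipliers. We also prove two lower bounds, on instances with polynomially many variables and exponentially many inequalities. If multipliers must stay nonnegative, $O(1/k^2)$ is optimal even for $d=1$. Otherwise, the optimal rate is polynomial for every $d\ge2$, with exponent $2+4/d+O(d^{-2})$.

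## 1. Introduction

Our subject is the separable model

$$\min\Big\{f(x)=\sum_{i=1}^N f_i(x_i)\ :\ Ax=(\text{or}\le)\ b,\ \ x_i\in\mathcal X_i\Big\}. \tag{1.1}$$

Here each $f_i:\Re^d\to\Re$ is strongly convex with modulus $\sigma$ and possibly nonsmooth, each $\mathcal X_i\subseteq\Re^d$ is closed and convex, and $A\in\Re^{m\times Nd}$. Blocks with fewer than $d$ variables can be padded. The data $A,b$ are known, while the $f_i$ are black boxes.

Let $\Lambda=\Re^m$ for equalities and $\Lambda=\Re^m_+$ for inequalities. Put $\mathcal X=\prod_i\mathcal X_i$ and

$$\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b),\qquad x(\lambda)=\arg\min_{x\in\mathcal X}\mathcal L(x,\lambda),\qquad G(\lambda)=\mathcal L(x(\lambda),\lambda).$$

We assume that $\mathcal L$ has a saddle point $(x^*,\lambda^*)$, and that we are given $\lambda^0\in\Lambda$ and $R>0$ with $\|A^\top(\lambda^0-\lambda^*)\|\le R$. We call $\lambda\in\Lambda$ an *$\epsilon$-solution* if

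$$G(\lambda^*)-G(\lambda)\le\epsilon R^2/\sigma. \tag{1.2}$$

The classical Uzawa method [2] alternates between computing $x(\lambda)$ and adjusting $\lambda$. Tao and Yuan [19] showed that it can be accelerated to the rate $O(1/k^2)$ without knowing $\sigma$; see also [3, 20]. Their multiplier update sees $x(\lambda)$ only through $Ax(\lambda)$. Yet a main reason for using the method is that $x(\lambda)$ splits into many small problems, whose individual answers carry more information. We ask whether this information permits a faster rate.

By an *Uzawa method* we mean any procedure, possibly randomized, which at each iteration chooses one $\lambda\in\Re^m$ and receives $x_i(\lambda)$ and $f_i(x_i(\lambda))$ for all $i$. It finally outputs a multiplier in $\Lambda$. It is *dual feasible* if every multiplier it chooses lies in $\Lambda$. Algorithms 1 and 3 of [19] are dual feasible, whereas the extrapolation in their Algorithm 2 can leave $\Lambda$.

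To our knowledge, earlier work does not answer the question. The $\Omega(1/k^2)$ bounds of [18] concern methods that access $A$ only through products. The lower bound of [12] for Dantzig–Wolfe-type methods [7] concerns packing and covering linear programs. Linear convergence of dual methods is known under additional smoothness, with a rate depending on an error bound constant [15]. For scalar blocks, piecewise linear approximation gives logarithmic dependence on the accuracy [10], and iterative refinement [1] has a similar effect for $\ell_p$ objectives.

The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [8]. They minimize a sum of low-dimensional convex functions with a nearly linear total number of component queries. Those queries are sequential, and each is placed wherever its component needs it. An Uzawa method lacks this freedom, because one multiplier must serve all blocks even when $m$ is much smaller than $N$.

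Put

$$\alpha=\min\Big\{d-1,\frac{d+2}2\Big\},\qquad \alpha'=\max\Big\{\frac d3,\frac{d-2}2\Big\}. \tag{1.3}$$

We prove three results, with constants depending only on $d$.

1. An Uzawa method that does not know $\sigma$ reaches an $\epsilon$-solution in $O(\epsilon^{-\alpha/(2\alpha+2)}\log^7(2N/\epsilon))$ expected iterations (Theorem 4.1). This is polylogarithmic for $d=1$.
2. Every dual feasible method has worst-case error $\Omega(R^2/(\sigma k^2))$, already for $d=1$ (Theorem 5.1).
3. For $d\ge2$, every Uzawa method has worst-case error $\Omega(R^2\sigma^{-1}k^{-2}(k\log 2k)^{-2/\alpha'})$ (Theorem 5.2).

The lower bounds use inequality constraints, with $N$ polynomial in $k$ and $m$ exponentially large. For polynomially bounded $N$, the exponent $p$ of the best rate $k^{-p}$ therefore lies in the following ranges.

| $d$ | 1 | 2 | 3 | 4 | $\ge6$ |
|---|---|---|---|---|---|
| attained | $\infty$ | 4 | 3 | $8/3$ | $2+4/(d+2)$ |
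| cannot be exceeded | – | 5 | 4 | $7/2$ | $2+4/(d-2)$ |

Section 2 collects the tools. Section 3 shows how a common multiplier can be used to approximate all blocks at once. Section 4 presents the method and its rate. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $d$. Define

$$h_i(y_i)=\max_{x_i\in\mathcal X_i}\{-y_i^\top x_i-f_i(x_i)\}.$$

**Lemma 2.1.** *Each $h_i$ is convex with a $(1/\sigma)$-Lipschitz gradient. If $y=A^\top\lambda$, then $\nabla h_i(y_i)=-x_i(\lambda)$ and $G(\lambda)=-\sum_ih_i(y_i)-b^\top\lambda$. For $\lambda\in\Lambda$,*

$$G(\lambda^*)-G(\lambda)\ge\tfrac\sigma2\|x(\lambda)-x^*\|^2. \tag{2.1}$$

*Proof.* For the properties of $h_i$, see [16, Theorem 1]. Strong convexity gives $G(\lambda)+\frac\sigma2\|x(\lambda)-x^*\|^2\le\mathcal L(x^*,\lambda)\le G(\lambda^*)$. □

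Thus one iteration evaluates all $h_i$ and $\nabla h_i$ at one point of the range of $A^\top$.

**Lemma 2.2.** *If $D\ge0$ has a $1$-Lipschitz gradient, then $\|\nabla D(u)\|^2\le2D(u)$ and $D(u')\le2D(u)+\|u'-u\|^2$.*

*Proof.* Evaluate the quadratic upper bound at $u-\nabla D(u)$ to get the first inequality. Insert it into the same bound at $u'$ to get the second. □

For convex bodies $P\subseteq Z$, the entropic barrier [5] is

$$\phi_P(p)=\sup_\theta\Big\{\theta^\top p-\log\Big(\frac1{\operatorname{vol}Z}\int_Pe^{\theta^\top p'}dp'\Big)\Big\}.$$

**Lemma 2.3.**

1) *$\phi_P$ is closed, convex and nonnegative, and it increases when $P$ shrinks. It is finite exactly on $\operatorname{int}P$, where it is differentiable.*
2) *If a convex body $B\subseteq P$ has centroid $p$, then $\phi_P(p)\le\log(\operatorname{vol}Z/\operatorname{vol}B)$.*
3) *If $p\in\operatorname{int}P$ and the convex body $P'\subseteq P$ omits $p$, then for all $p'$,*
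$$\phi_{P'}(p')\ge\phi_P(p)+\nabla\phi_P(p)^\top(p'-p)+\tfrac13.$$

*Proof.* Part 1) is standard; see [5]. Part 2) is Jensen's inequality on $B$. For 3), let $\theta=\nabla\phi_P(p)$. The log-concave probability density proportional to $e^{\theta^\top p'}$ on $P$ has centroid $p$. Every halfspace containing the centroid has probability at least $1/e$ [14, Lemma 5.12], so $P'$ has probability at most $1-1/e$. Use this $\theta$ in the supremum defining $\phi_{P'}$. □

The next lemma is the packing argument of [4, 9].

**Lemma 2.4.** *Let $d\ge2$. Suppose that points $p_1,\dots,p_n$ lie in a $(d-1)$-dimensional cube of side $2r$, each at distance at least $w$ from the convex hull of the others. Then $n\le C(1+r/w)^{(d-2)/2}$.*

*Proof.* Work in the affine hull of the cube. Choose unit vectors $n_s$ with $n_s^\top(p_s-p_{s'})\ge w$ for $s'\ne s$. Let $q_s=p_s+t_sn_s$, with $t_s\ge r$, lie on the sphere of radius $(\sqrt d+1)r$ about the center. Then

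$$\|q_s-q_{s'}\|^2\ge2(p_s-p_{s'})^\top(t_sn_s-t_{s'}n_{s'})\ge4rw.$$

The sphere has dimension $d-2$, which gives the bound. □

## 3. Approximating all blocks through a common multiplier

Let $\mathcal V$ be a known subspace of $(\Re^d)^N$. Let $D_1,\dots,D_N\ge0$ be unknown convex functions with $1$-Lipschitz gradients. A *query* $z\in\mathcal V$ returns all $D_i(z_i)$ and $\nabla D_i(z_i)$. The origin is always among the queries.

The lower model $\underline D_i$ is the maximum of zero and the tangent planes obtained so far. The upper model is

$$\overline D_i(u)=\min_\pi\Big\{2\sum_z\pi_zD_i(z_i)+\Big\|u-\sum_z\pi_zz_i\Big\|^2\Big\},$$

where $\pi$ ranges over probability vectors on the queries. Both models are convex, and $\underline D_i\le D_i\le\overline D_i$ by Lemma 2.2. We measure their mismatch by

$$e_i(u)=\max\big\{0,\ \overline D_i(u/4)-70D_i(0)-70\underline D_i(u)\big\}.$$

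Further queries can only decrease $e_i$. Putting all the weight on the origin gives

$$\overline D_i(u/4)\le2D_i(0)+\|u\|^2/16,\qquad e_i(u)\le\|u\|^2. \tag{3.1}$$

Fix $\rho\in(0,1)$ and let $\ell=\log(4N/\rho)$. We give two ways of making $\sum_ie_i(v_i)$ small on the unit ball of $\mathcal V$.

### 3.1. Gaussian queries

Let $\mathcal V_i$ be the projection of $\mathcal V$ onto block $i$. Blocks with $\mathcal V_i=\{0\}$ are ignored. The following construction uses the log-determinant criterion of optimal design [11].

**Lemma 3.1.** *There are $O(\ell)$ centered Gaussian distributions on $\mathcal V$, and an assignment of each block to one of them, with the following property. The covariance $\Sigma_i$ of block $i$ under its distribution is positive definite on $\mathcal V_i$ and has trace at most $2d$. The norms $\|u\|_i=(u^\top\Sigma_i^{-1}u)^{1/2}$ satisfy*

$$\|v_i\|_i\le\|v\|,\qquad\sum_i\|v_i\|_i^2\le C\ell\|v\|^2\qquad(v\in\mathcal V).$$

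*Proof.* Let $U$ be the set of unassigned blocks. Maximize $\sum_{i\in U}(\log\det\Sigma_i-\operatorname{tr}\Sigma_i)$ over covariances on the projection of $\mathcal V$ onto these blocks, taking determinants on $\mathcal V_i$. The maximum is attained by coercivity, and the resulting Gaussian lifts to $\mathcal V$.

Optimality in the direction $vv^\top$ gives $\sum_{i\in U}v_i^\top\Sigma_i^{-1}v_i\le\|v\|^2$. Optimality under scaling gives $\sum_{i\in U}\operatorname{tr}\Sigma_i\le d|U|$. Hence at least half of the blocks in $U$ have trace at most $2d$. Assign them and repeat. □

**Lemma 3.2.** *With $O(\ell^3\rho^{-(d-1)})$ queries we can ensure $\sum_ie_i(v_i)\le C\ell\rho^2$ for all $v\in\mathcal V$ with $\|v\|\le1$.*

*Proof.* Draw $C\ell\rho^{-(d-1)}$ samples from each distribution of Lemma 3.1. A union bound over the blocks and over nets of their unit spheres shows that the following has positive probability: for every $i$ and every nonzero $u\in\mathcal V_i$, some sample $g$ satisfies

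$$1\le\|g_i\|_i\le2,\qquad\big\|g_i/\|g_i\|_i-u/\|u\|_i\big\|_i\le\rho.$$

This property does not involve the $D_i$, so fix such samples. Query $2^{-j}g$ for all samples $g$ and all $0\le j\le C\ell$.

By (3.1), blocks with $\|v_i\|\le\rho/\sqrt N$ contribute at most $\rho^2$ in total. For any other block, some query satisfies

$$z_i=tv_i+\zeta,\qquad t\in[\tfrac14,\tfrac12],\qquad\|\zeta\|^2\le2d\rho^2\|v_i\|_i^2.$$

The lower model is exact at $z_i$. Hence

$$D_i(z_i)\le\tfrac12\underline D_i(2tv_i)+\tfrac12D_i(2\zeta)\le\tfrac12\underline D_i(v_i)+\tfrac32D_i(0)+2\|\zeta\|^2.$$

Putting weight $1/(4t)$ on $z$ and the rest on the origin gives

$$\overline D_i(v_i/4)\le\underline D_i(v_i)+5D_i(0)+5\|\zeta\|^2.$$

Thus $e_i(v_i)\le10d\rho^2\|v_i\|_i^2$, and Lemma 3.1 finishes the proof. □

### 3.2. Superposed queries

For large $d$ it is better to aim at unresolved locations. We aim at many of them at once by adding sparsely chosen vectors of $\mathcal V$ with random signs. Assume $d\ge2$.

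A *type* consists of:

- a dyadic number $w\in[\rho/\sqrt N,1]$;
- a dyadic number $r\in[w/(2\sqrt d),1]$ with $\rho r\le w$;
- a facet $E$ of the cube $[-r,r]^d$;
- an integer $j\ge0$ with $2^j\le4/w^2$.

There are $O(\ell^3)$ types. Fix one and put $b_i=2^j(D_i(0)+w^2)$. A point $u\in\bigcup_{1\le t\le2}tE$ is *unresolved* in block $i$ if

$$\underline D_i(u)\le b_i\quad\text{and}\quad\overline D_i(u/4)>35b_i.$$

By (3.1), such a point has norm greater than $2w$.

Partition $\Re^d$ into congruent cubes of diameter $w$, called *cells*. A cell is unresolved if it contains an unresolved point. A query $z$ *hits* a cell in block $i$ if $\|z_i-u/2\|\le w$ for all $u$ in that cell. A query hits at most $C$ cells in each block.

**Lemma 3.3.** *In any list of queries, call a query essential for block $i$ if it hits a cell that is unresolved for the models built from the origin and the other queries. At most $n_0=C\rho^{-(d-2)/2}$ queries are essential for block $i$.*

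*Proof.* Drop the index $i$. For each essential query $z_s$, choose a corresponding unresolved point $u_s$, and let $p_s=ru_s/\|u_s\|_\infty\in E$. We split the queries into two groups.

Suppose first that $D(z_s)>16b$. The tangent plane at $z_s$ is at most $b$ at the origin and at every other $u_{s'}$. Let $n$ be the unit vector along $\nabla D(z_s)$. By Lemma 2.2, every $u$ in the convex hull of these points satisfies

$$n^\top(z_s-u)\ge\frac{D(z_s)-b}{\sqrt{2D(z_s)}}\ge2w.$$

Hence $n^\top(u_s/2-u)\ge w$, and in particular $n^\top u_s>0$. Since $p_s$ is a multiple of $u_s$ by a factor in $[\frac12,1]$, we get $n^\top(p_s-p_{s'})\ge w$ for all $s'\ne s$.

Now consider the group with $D(z_s)\le16b$. Suppose $p_s$ were within $w$ of the convex hull of the other $p_{s'}$ in this group. We have $u_s/4=tp_s$ with $t\le\frac12$, and each $tp_{s'}$ is within $w$ of the segment $[0,z_{s'}]$. So $u_s/4$ is within $3w/2$ of the convex hull of the origin and these $z_{s'}$. This gives $\overline D(u_s/4)\le32b+\frac94w^2\le35b$, a contradiction.

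Lemma 2.4 therefore applies to both groups. □

**Lemma 3.4.** *With $O(\ell^5\rho^{-(d+2)/2})$ expected queries we can ensure $\sum_ie_i(v_i)\le C\ell^4\rho^2$ for all $v\in\mathcal V$ with $\|v\|\le1$.*

*Proof.* Fix a type and put $s=\lceil\rho^2/w^2\rceil$. Let $\mathcal U$ initially consist of all pairs (block, unresolved cell), so that $|\mathcal U|\le CNw^{-d}$. A vector $v$ *meets* the pair $(i,Q)$ if $v_i\in Q$.

A *pass* proceeds as follows. Choose a maximal family of disjoint $s$-element subsets $S_1,\dots,S_J$ of $\mathcal U$ such that all pairs of $S_a$ are met by one vector $v^a\in\mathcal V$ with $\|v^a\|\le1$. Discard the pairs outside these subsets. If $J>0$, then for each dyadic $p\in[w^2/(4J),\frac12]$ make $K=\lceil Cn_0/\rho^2\rceil$ independent queries

$$z=\tfrac12\sum_a\varepsilon_av^a.$$

Here the $\varepsilon_a$ are independent, equal to $1$ and to $-1$ with probability $p/2$ each, and zero otherwise.

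Consider a block occurring in some $S_a$, and put $\sigma_i^2=\sum_a\|v^a_i\|^2\in[w^2,J]$. One of the values of $p$ satisfies $w^2/4<p\sigma_i^2\le w^2/2$. For this $p$, Markov's inequality gives $\|\sum_{a'\ne a}\varepsilon_{a'}v_i^{a'}\|\le w$ with probability at least $\frac12$. Thus each retained cell of block $i$ is hit with probability at least $p/4$.

Let $O_i$ be the number of these cells left unresolved by the origin and the $K$ queries with this $p$. Imagine one more independent query. By symmetry and Lemma 3.3, it is essential with probability at most $n_0/(K+1)$. Since it hits at most $C$ cells, $(p/4)\,\mathbb EO_i\le Cn_0/K$. Using $\sum_i\sigma_i^2\le J$, we obtain

$$\sum_i\mathbb EO_i\le\frac{Cn_0J}{Kw^2}\le\frac{Js}4$$

when the constant in $K$ is large enough. Repeat the sampling until at most $Js/2$ retained pairs are unresolved, and let these form the new $\mathcal U$. The expected number of attempts is at most two. After $O(\ell)$ passes, $\mathcal U$ is empty. Treating all types gives the stated query count.

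Now fix $v\in\mathcal V$ with $\|v\|\le1$. A pair that is unresolved at the end was discarded in some pass. By maximality, $v$ meets at most $s-1<\rho^2/w^2$ of the pairs discarded in each pass. So for each type, $v_i$ is unresolved in at most $C\ell\rho^2/w^2$ blocks.

Blocks with $e_i(v_i)\le280\rho^2(\|v_i\|^2+1/N)$ contribute $O(\rho^2)$ in total. For any other block, choose a dyadic $w$ with $70w^2<e_i(v_i)\le280w^2$. Choose $r$ and $E$ so that $v_i\in tE$ with $1\le t\le2$. Choose the least $j$ with $b_i\ge\underline D_i(v_i)$. By (3.1) and Lemma 2.2, these choices form a type. Since $b_i\le2(D_i(0)+w^2+\underline D_i(v_i))$, the point $v_i$ is unresolved for that type. Each type therefore contributes $O(\ell\rho^2)$. □

Replacing $D_i(u)$ by $D_i(r_0u)/r_0^2$ and using the better of Lemmas 3.2 and 3.4 gives the main result of this section.

**Theorem 3.1.** *For every $r_0>0$, an expected number $O(\ell^5\rho^{-\alpha})$ of queries suffices to ensure*

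$$\sum_ie_i(v_i)\le C\ell^4\rho^2r_0^2\qquad\text{for all }v\in\mathcal V\text{ with }\|v\|\le r_0.$$

## 4. An Uzawa method with a worst-case rate faster than $O(1/k^2)$

We combine Theorem 3.1 with a level method [13] that keeps a separate model for each block. Entropic barriers on such models also appear in [8].

### 4.1. The algorithm

Define

$$\psi(y)=\min\{b^\top\lambda:\lambda\in\Lambda,\ A^\top\lambda=y\},\qquad Y=\{y\in A^\top\Lambda:\|y-A^\top\lambda^0\|\le R\}.$$

By linear programming duality, $\psi$ is a known finite polyhedral function on $A^\top\Lambda$, and its minimum is attained. Let $F(y)=\sum_ih_i(y_i)+\psi(y)$. Then $\min_YF=-G(\lambda^*)$, and a multiplier attaining $\psi(y)$ has $G(\lambda)=-F(y)$.

Let $\underline h_i$ be the maximum of all tangent planes to $h_i$ seen so far, and let $\bar y$ be the best evaluated point of $Y$. Put

$$F_{\rm low}=\min_Y\Big(\sum_i\underline h_i+\psi\Big),\qquad\Gamma=F(\bar y)-F_{\rm low}.$$

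Then $\Gamma$ bounds the error of $\bar y$ and never increases.

The algorithm works in stages. At the start of a stage, the minimax theorem provides convex combinations $\hat h_i$ of the tangent planes such that $\min_Y(\sum_i\hat h_i+\psi)=F_{\rm low}$. With $\varrho=\sqrt\epsilon R$, we fix for that stage

$$D_i(u)=\frac{(h_i-\hat h_i)(\bar y_i+\varrho u)}\Gamma,\qquad\Psi(v)=\frac{(\sum_i\hat h_i+\psi)(\bar y+\varrho v)-F_{\rm low}}\Gamma.$$

The function $\Psi$ is defined on $\mathcal V_0=(Y-\bar y)/\varrho$. This set lies in $\mathcal V=\operatorname{range}A^\top$ and in the ball of radius $R_0=2/\sqrt\epsilon$. The functions $D_i$ and $\Psi$ are convex and nonnegative, and

$$F(\bar y+\varrho v)-F_{\rm low}=\Gamma\Big(\sum_iD_i(v_i)+\Psi(v)\Big),\qquad\sum_iD_i(0)+\Psi(0)=1. \tag{4.1}$$

As long as $\Gamma\ge\epsilon R^2/\sigma$, each $\nabla D_i$ is $1$-Lipschitz. We are then in the setting of Section 3, and a query costs one Uzawa iteration. The models $\underline D_i$ include the tangent planes from earlier stages.

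Set

$$\rho=\epsilon^{1/(2\alpha+2)},\qquad\gamma=10^{-4},\qquad T=\lceil C\ell^5\rho^{-\alpha}\rceil,\qquad\delta_i=D_i(0)+1/N,$$

where $C$ is sufficiently large. Note that $\rho/\sqrt\epsilon=\rho^{-\alpha}$.

Each stage first approximates the blocks and then freezes the convex functions

$$E_i(u,s)=\overline D_i(u/4)-140D_i(0)-70s-1/N. \tag{4.2}$$

Let $\mathcal C$ be the set of $(v,a,\xi)\in\mathcal V_0\times\Re^N\times\Re^N$ such that $\sum_ia_i+\Psi(v)\le6\gamma$ and, for all $i$,

$$\xi_i\ge\sqrt{\delta_i},\qquad E_i\Big(\frac{(v_i,a_i)}{1+\xi_i/\tau}\Big)\le\tau^2\quad\text{for all }\tau>0. \tag{4.3}$$

Multiplying the last inequality by $1+\xi_i/\tau$ gives a perspective constraint, so $\mathcal C$ is closed and convex. The variable $\xi_i$ measures how uncertain block $i$ still is along the segment from $0$ to $v_i$.

Define

$$Z=\{(u,s):\|u\|\le R_0,\ 0\le s\le4\},\qquad Z'=\{(u,s):\|u\|\le1,\ 3\le s\le4\}.$$

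Let $P_i$ be the intersection of $Z$ with the epigraph of the current $\underline D_i$. By Lemma 2.2, $P_i$ always contains $Z'$. Put

$$\kappa=\gamma/N,\qquad\ell_0=\log(4R_0^d\kappa^{-d-1}),\qquad\omega_i=2-\phi_{P_i}(v_i,a_i)/\ell_0.$$

For weights $\mu_i\ge0$, define

$$\Phi(v,a,\xi)=\sum_i\Big(\mu_i\xi_i\log\frac{2\sqrt N\xi_i}{\omega_i}+\frac{\xi_i^2}{\omega_i}\Big), \tag{4.4}$$

with $\Phi=+\infty$ unless all $\omega_i>0$. Each summand is jointly convex in $(\xi_i,\omega_i)$ and decreasing in $\omega_i$, so $\Phi$ is convex. On $\mathcal C$ it is nonnegative and nondecreasing in each $\mu_i$. It is lower semicontinuous with bounded sublevel sets, so a finite minimum is attained.

> **Algorithm 1: An Uzawa method for the separable model (1.1)**
>
> **Initialization.** Evaluate the $h_i$ at $A^\top\lambda^0$, and then at a minimizer of $\sum_i\underline h_i+\psi$ over $Y$.
>
> **Stage.** While $\Gamma>0$, form $D_i$ and $\Psi$ and perform the following steps.
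>
> 1. Apply Theorem 3.1 with $r_0=2^{-j}R_0$ for $j=0,\dots,j_0$, where $j_0=\lceil\log_2(R_0\sqrt N)\rceil$. Freeze the $E_i$ and set $\mu=0$.
> 2. For $t=1,\dots,T$, let $(v^t,a^t,\xi^t)$ minimize $\Phi$ over $\mathcal C$; end the stage if there is no finite value. Query $v^t$ and update the $P_i$. Call block $i$ *violated* if $D_i(v_i^t)>a_i^t$, and in that case add $\xi_i^t$ to $\mu_i$.
> 3. Query $\bar v/8$, where $\bar v=\frac1T\sum_tv^t$.
>
> **Output.** When stopped, return a multiplier attaining $\psi(\bar y)$.

*Remark 4.1.* The modulus $\sigma$ appears only in the analysis. The queries in Step 1 may require multipliers outside $\Lambda$. Theorem 5.1 shows that this cannot be avoided.

### 4.2. The convergence rate

In the next three lemmas, assume $\Gamma\ge\epsilon R^2/\sigma$. Let $\Phi_t$ be the minimum of $\Phi$ over $\mathcal C$ after $t$ iterations of Step 2, and let $\mu^t$ be the weights at that time.

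**Lemma 4.1.** *We have $\Phi_t\ge\|\mu^t\|^2/(12\ell_0)$.*

*Proof.* At the minimizer $(v^t,a^t,\xi^t)$, the current $\Phi$ is differentiable. Its tangent plane is at least $\Phi_{t-1}$ on $\mathcal C$.

After the update, every summand of (4.4) still lies above its old tangent plane. For a violated block, the new $P_i$ omits $(v_i^t,a_i^t)$. By Lemma 2.3, the new $\omega_i$ lies at least $1/(3\ell_0)$ below the old tangent plane of $\omega_i$. By joint convexity in $(\xi_i,\omega_i)$, the summand exceeds its old tangent plane everywhere on $\mathcal C$ by at least

$$\frac1{3\ell_0}\Big(\frac{\mu_i^{t-1}\xi_i^t}{\omega_i}+\frac{(\xi_i^t)^2}{\omega_i^2}\Big)\ge\frac{(\mu_i^t)^2-(\mu_i^{t-1})^2}{12\ell_0}.$$

Here $\omega_i\le2$ is evaluated at the old minimizer. Sum over blocks and iterations, and use $\Phi_0\ge0$. □

**Lemma 4.2.** *Suppose that, for the lower models at the end of Step 2, some $v^*\in\mathcal V_0$ satisfies*

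$$\sum_i\underline D_i(v_i^*)+\Psi(v^*)\le\gamma. \tag{4.5}$$

*Then Step 2 performs all $T$ iterations, and $\|\mu^T\|\le\gamma^2T$.*

*Proof.* We exhibit one point of $\mathcal C$ at which $\Phi$ stays small. Put

$$v=(1-\kappa)v^*,\qquad a_i=(1-\kappa)\underline D_i(v_i^*)+\tfrac72\kappa.$$

Then $\sum_ia_i+\Psi(v)\le6\gamma$. Throughout Step 2, $P_i$ contains $(1-\kappa)(v_i^*,\underline D_i(v_i^*))+\kappa Z'$, whose centroid is $(v_i,a_i)$. Hence $a_i\ge\underline D_i(v_i)$, and Lemma 2.3 gives $\omega_i\ge1$.

Using the errors at the end of Step 1, define

$$\xi_i^2=\delta_i+\sum_{j=0}^{j_0}4^{j+1}e_i(2^{-j}v_i).$$

Theorem 3.1 gives $\|\xi\|^2\le C\ell^5\rho^{-2\alpha}$. We claim that

$$E_i(\eta v_i,\eta a_i)\le\eta^2\xi_i^2\qquad(0\le\eta\le1). \tag{4.6}$$

For $\eta=2^{-j}$ with $j\le j_0$, we have $\underline D_i(\eta v_i)\le D_i(0)+\eta a_i$. So the left side is at most $e_i(\eta v_i)\le\eta^2\xi_i^2/4$. Convexity and $E_i(0,0)<0$ extend (4.6) to all $\eta\ge2^{-j_0}$. For smaller $\eta$, the left side is nonpositive by (3.1).

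Taking $\eta=\tau/(\tau+\xi_i)$ in (4.6) verifies (4.3). Thus $(v,a,\xi)\in\mathcal C$, every minimum in Step 2 is finite, and

$$\frac{\|\mu^T\|^2}{12\ell_0}\le\Phi_T\le C\ell\|\mu^T\|\|\xi\|+\|\xi\|^2.$$

Since $\ell_0=O(\ell)$, this gives $\|\mu^T\|\le C\ell^2\|\xi\|$. The choice of $T$ completes the proof. □

**Lemma 4.3.** *Each stage reduces $\Gamma$ to at most $(1-\gamma)\Gamma$.*

*Proof.* If no point satisfies (4.5), then $F_{\rm low}$ has risen by at least $\gamma\Gamma$. Otherwise Lemma 4.2 applies.

Let $n_i$ be the number of iterations in which block $i$ is violated. Put $\tau_i=\mu_i^T/(\gamma T)$ and $\bar a_i=\frac1T\sum_ta_i^t$. At a violated iteration, set $s_t=1+\xi_i^t/\tau_i$. By (4.2) and (4.3),

$$D_i\Big(\frac{v_i^t}{4s_t}\Big)\le140D_i(0)+\frac{70a_i^t}{s_t}+\frac1N+\tau_i^2.$$

At the other iterations, $D_i(v_i^t)\le a_i^t$. Write

$$\frac{\bar v_i}8=\sum_{t\text{ not violated}}\frac1{8T}\,v_i^t+\sum_{t\text{ violated}}\frac{s_t}{2T}\cdot\frac{v_i^t}{4s_t}.$$

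The weights in the second sum total at most $\frac12(n_i/T+\gamma)$. All the weights together total between $\frac18$ and $1$. Placing the remaining weight on the origin gives

$$D_i(\bar v_i/8)\le\tfrac78D_i(0)+35\bar a_i+70(n_i/T+\gamma)\delta_i+\tau_i^2.$$

We have $n_i\sqrt{\delta_i}\le\mu_i^T$ and $\sum_i\delta_i\le2$. By Lemma 4.2, $\sum_in_i\delta_i/T\le\gamma$ and $\sum_i\tau_i^2\le\gamma^2$. Also $\Psi(\bar v/8)\le\frac78\Psi(0)+\frac1{8T}\sum_t\Psi(v^t)$. Therefore

$$\sum_iD_i(\bar v_i/8)+\Psi(\bar v/8)\le\tfrac78+210\gamma+210\gamma+\gamma^2<1-\gamma.$$

By (4.1), Step 3 gives the required decrease. □

**Theorem 4.1.** *Let $0<\epsilon\le\frac12$, and let $\alpha$ be given by (1.3). For every instance of (1.1) satisfying the assumptions of Section 1, the expected number of iterations until Algorithm 1 holds an $\epsilon$-solution is*

$$O\big(\epsilon^{-\alpha/(2\alpha+2)}\log^7(2N/\epsilon)\big).$$

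*Proof.* After initialization, $\Gamma\le R^2/(2\sigma)$ by Lemma 2.1. By Lemma 4.3, $O(\log(1/\epsilon))$ stages bring $\Gamma$ below $\epsilon R^2/\sigma$. Each of them uses $O(\ell^6\rho^{-\alpha})$ expected iterations. □

*Remark 4.2.* Stopping after four times this bound gives an $\epsilon$-solution with probability at least $3/4$. By (2.1), such a solution also satisfies $\|x(\lambda)-x^*\|^2\le2\epsilon R^2/\sigma^2$.

## 5. Lower bounds

The hard instances hide a path that must be followed step by step, as in pointer chasing [17]. Each step is protected by a secret-sharing code.

### 5.1. A framework for hard instances

A *unit* is a collection of blocks with $M$ slots and $2M$ entries $j=(s,\iota)$, where $s$ is a slot and $\iota\in\{0,1\}$. The two entries of a slot are *partners*.

Each entry has a vector $u_j$ on the blocks of the unit and a vector $c_j$ supported in one block. There is also a finite set of *shield* vectors, each supported in one block. For parameters $\rho\le1\le W$ and a constant $C_0$ depending only on $d$, we require:

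- $\|u_j\|^2\le W$ and $\|c_j\|\le C_0$;
- $c_j^\top u_j=\rho$;
- $-C_0\le c_j^\top u_{j'}\le0$ for $j'\ne j$, with value $0$ for partners;
- every shield has nonpositive inner product with every $u_j$.

A hidden table $\beta\in\{0,1\}^M$ *forbids* the entries $(s,1-\beta_s)$. For a given block, let $g(p)$ be the maximum of zero and the inner products of $p$ with that block's shields and forbidden vectors $c_j$. For a parameter $H>0$, the objective of the block is

$$\tfrac12\|x\|^2+\max_{\|p\|\le H}\big\{x^\top p-\tfrac12g(p)^2\big\}. \tag{5.1}$$

It is finite, nonnegative, $1$-strongly convex, and zero at the origin.

Minimizing (5.1) minus $z^\top x$ gives $x=z-p$ with optimal value $-\frac12g(p)^2-\frac12\|z-p\|^2$, where

$$p=\arg\min_{\|p\|\le H}\big\{g(p)^2+\|z-p\|^2\big\}. \tag{5.2}$$

The unit is *$\Pi$-local* at a vector $z$ if the responses of all its blocks to $z$ depend on $\beta$ only through a set of at most $\Pi$ slots determined by $z$.

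The following code construction is standard; see [6].

**Lemma 5.1.** *For every sufficiently large power of two $q$, there are a linear code $\mathcal K\subseteq\mathbb F_2^q$ with minimum distance greater than $q/16$ and a linear map $\chi:\mathcal K\to\mathbb F_2^{q/8}$ with the following property. For uniform $w\in\mathcal K$, the value $\chi(w)$ is uniform given any $q/16$ or fewer coordinates of $w$.*

*Proof.* Take a uniformly random binary $q\times(q/2)$ generator matrix, and let $\chi$ be the first $q/8$ message bits. There are at most $2^{0.35q}$ subsets of at most $q/16$ coordinates.

The probability that some nonzero message has a codeword of weight at most $q/16$ is at most $2^{-0.15q}$. The probability that some $q/16$ or fewer rows are dependent on the last $3q/8$ columns is at most $2^{-0.025q}$. If neither event occurs, both properties hold. □

**Lemma 5.2.** *Let $M\ge32k\Pi$ be a power of two. Suppose that a unit is $\Pi$-local on the linear span of the $u_j$, for every $H$. Then for every Uzawa method with $k$ iterations there is an instance with $\sigma=1$, $\lambda^0=0$ and inequality constraints on which*

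$$G(\lambda^*)-G(\lambda)\ge\frac{c\rho^2}{Wk^2}R^2$$

*with probability at least $3/8$. The number of units is polynomial in $k$, $M$ and $1/\rho$. For dual feasible methods, locality on the cone generated by the $u_j$ suffices.*

*Proof. Step 1: the instance.* Let $T=8k$. Take the least power of two $q$ for which Lemma 5.1 holds and

$$q\ge M,\qquad q\ge32C_0T/\rho,\qquad q\ge8T\log_2(qM).$$

There are $T$ layers, each with one unit at every point of $\mathbb F_q^2$. Identify the slots with $M$ distinct slopes in $\mathbb F_q$, and consider the $qM$ lines with these slopes. Each pair (unit, slot) belongs to exactly one line of its layer, and two distinct lines share at most one unit.

Give each line of each layer an independent uniform codeword of $\mathcal K$. Its coordinates fill the corresponding table positions along that line.

Identify the set of lines with $\mathbb F_2^{\log_2(qM)}$. Use disjoint bits of $\chi(w)$ to define lines $\chi_2(w),\dots,\chi_T(w)$ and one bit $\chi_0(w)$. For $\mathbf w=(w_1,\dots,w_T)\in\mathcal K^T$, put

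$$l_t=\sum_{t'<t}\chi_t(w_{t'}),\qquad\varsigma(\mathbf w)=(-1)^{\sum_t\chi_0(w_t)},$$

where $l_1=0$. There is a unique *true sequence* $\mathbf w^*$ in which each $w_t^*$ is the codeword stored on the line $l_t^*$ of layer $t$. Write $\varsigma^*=\varsigma(\mathbf w^*)$.

Add a scalar variable $x_0$ with objective $\frac12x_0^2$, and let $\mathcal X$ be the whole space. Put

$$B=\sqrt{Tq},\qquad\Delta=q\rho/128,\qquad\eta=2\Delta/B.$$

For every $\mathbf w$, impose the constraint $a_{\mathbf w}^\top x\ge\Delta$. The $x_0$-coordinate of $a_{\mathbf w}$ is $\varsigma(\mathbf w)\eta$. On a unit of layer $t$ lying on $l_t$, it equals $u_{(s,\iota)}$, where $s$ is the slope of $l_t$ and $\iota$ is the corresponding bit of $w_t$. It vanishes on all other units.

The constraints do not depend on the tables, and $\|a_{\mathbf w}\|^2\le2WB^2$.

*Step 2: the solution reveals $\varsigma^*$.* Define $\hat x$ as follows. Set $\hat x_0=\varsigma^*B$. On each unit of a true line, use the forbidden vector $c_j$ of that line's slot. Set all other coordinates to zero. By (5.1), $f(\hat x)\le C_2B^2$ for a constant $C_2$.

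We have $a_{\mathbf w^*}^\top\hat x=2\Delta$. For $\mathbf w\ne\mathbf w^*$, the first layer where the sequences differ has $l_t=l_t^*$ and contributes at least $q\rho/16$. Any other layer contributes at least $-C_0$. Hence

$$a_{\mathbf w}^\top\hat x\ge q\rho/16-C_0T-2\Delta\ge2\Delta.$$

So $\hat x$ is a Slater point and a saddle point exists. From $0\le G(\lambda^*)\le\mathcal L(\hat x,\lambda^*)$ we get $\|\lambda^*\|_1\le C_2B^2/\Delta$. We may therefore take

$$R=\sqrt{2W}\,C_2B^3/\Delta.$$

Let $a'$ be $a_{\mathbf w^*}$ without its $x_0$-coordinate. Every function $g$ vanishes on its block of $a'$. Put $\theta=2C_2B^2/\Delta$ and choose $H=\theta\sqrt W$. Using $p=\theta a'$ in (5.1) gives

$$\theta\,a'^\top x^*\le f(x^*)\le C_2B^2.$$

Thus $a'^\top x^*\le\Delta/2$, and the constraint for $\mathbf w^*$ forces

$$\varsigma^*x_0^*\ge B/4. \tag{5.3}$$

*Step 3: the method cannot find $\varsigma^*$.* Fix the random choices of the method. On each unit, $-A^\top\lambda$ lies in the span of the $u_j$, and in their cone if $\lambda\ge0$. So an iteration can be answered by revealing at most $\Pi$ table bits per unit, at positions determined by $\lambda$.

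Call a line *exposed* once more than $q/16$ of its bits have been requested, and then reveal its entire codeword. In each layer, at most $16k\Pi q\le qM/2$ lines are ever exposed. Given the history, the stored codewords are independent and uniform subject to the revealed bits.

Let $t$ be the first layer whose true line is not exposed, with $t=T+1$ if there is none. If $t\le T$, the history determines $l_t^*$. Moreover, $\chi(w_t^*)$ is uniform and independent of all other stored codewords. Given those codewords, the map

$$(\chi_{t+1}(w_t^*),\dots,\chi_T(w_t^*),\chi_0(w_t^*))\longmapsto(l_{t+1}^*,\dots,l_T^*,\varsigma^*)$$

is triangular and bijective. Thus the later true lines and $\varsigma^*$ are independent and uniform given the history.

The history also determines which lines will be exposed after the next iteration. So that iteration increases $t$ by at least $j$ with probability at most $2^{1-j}$, and by at most $2$ in expectation. After $k$ iterations, $\Pr(t=T+1)\le2k/T=\frac14$. Otherwise $\varsigma^*$ is still uniform.

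The output $\lambda$ determines $x_0(\lambda)$ independently of the tables. Hence $\varsigma^*x_0(\lambda)\le0$ with probability at least $\frac38$. In that event, (2.1) and (5.3) give

$$G(\lambda^*)-G(\lambda)\ge\frac{B^2}{32}\ge\frac{c\rho^2}{Wk^2}R^2.$$

Averaging over the random choices of the method yields a fixed instance with this failure probability. □

### 5.2. Nonnegative multipliers

**Theorem 5.1.** *For every $k\ge1$ and every dual feasible Uzawa method with $k$ iterations, there is an inequality-constrained instance with $d=1$ and $N$ polynomial in $k$ such that, with probability at least $3/8$,*

$$G(\lambda^*)-G(\lambda)\ge\frac{cR^2}{\sigma k^2}.$$

*Proof.* Use one scalar block for each entry and no shields. Let $c_j$ be the $j$th coordinate vector. Let $u_j$ equal $1$ at $j$, $0$ at its partner $\bar j$, and $-M^{-1/2}$ elsewhere. Then $\rho=1$ and $W=3$.

If $z=\sum_j\pi_ju_j$ with $\pi\ge0$, then $z_j>0$ implies

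$$\pi_j+\pi_{\bar j}>\frac{\|\pi\|_1}{2\sqrt M}.$$

This holds for at most $2\sqrt M$ slots. When $z_j\le0$, the response (5.2) does not depend on the table. So $\Pi=2\sqrt M$. Apply Lemma 5.2 with $M$ the least power of two that is at least $(64k)^2$. □

*Remark 5.1.* This rate is attained for every $d$. Apply the scheme of [20] underlying Algorithm 3 of [19] to $F$, in the variable $y$. All its queries lie in $A^\top\Lambda$, and its error is $O(R^2/(\sigma k^2))$. Thus, for $d=1$, allowing negative trial multipliers changes the complexity from order $\epsilon^{-1/2}$ to polylogarithmic in $N/\epsilon$.

### 5.3. Arbitrary multipliers

We now hide the entries in small caps of a convex surface. Caps are also used in the lower bounds of [21]. Here they must be spread over several blocks so that no multiplier sees many of them.

**Lemma 5.3.** *Let $C_1$ be a constant and let $1/(3\tau)$ be a large integer. One can choose a point in each square $3\tau\mathbf i+[0,\tau]^2$, $\mathbf i\in\{0,\dots,1/(3\tau)-1\}^2$, so that every set*

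$$\{\zeta:\ |\,\|\zeta\|^2-a^\top\zeta-a_0|\le C_1\tau^2\}$$

*contains $O(\log(1/\tau))$ of the points.*

*Proof.* Choose the points independently and uniformly. Almost surely no three are collinear. Each such set is empty, a disk or an annulus, and has area at most $2\pi C_1\tau^2$.

If one of them contains $n\ge3$ points, we may move $(a,a_0)$ to a vertex of the polytope of parameters for which this remains true. That vertex is determined by three points and three signs, giving at most $8\tau^{-6}$ choices. For each choice, the probability that $n-3$ further points lie in the set is at most $(2\pi C_1)^{n-3}/(n-3)!$. A union bound with $n=C\log(1/\tau)$ proves the claim. □

**Theorem 5.2.** *Let $d\ge2$, and let $\alpha'$ be given by (1.3). For every $k\ge1$ and every Uzawa method with $k$ iterations, there is an inequality-constrained instance with $N$ polynomial in $k$ such that, with probability at least $3/8$,*

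$$G(\lambda^*)-G(\lambda)\ge\frac{cR^2}{\sigma k^2(k\log2k)^{2/\alpha'}}.$$

*Proof.* Let $\nu=2$ if $d\le6$ and $\nu=0$ otherwise. Let $1/(3\tau)$ be a large power of two, and put $\rho=\tau^2$.

The slots are points of $\Re^{d-2}\times\Re^\nu$. Their first component ranges over $(3\tau\mathbb Z)^{d-2}\cap[0,1)^{d-2}$. If $\nu=2$, their second component ranges over the points of Lemma 5.3. Thus $M=(3\tau)^{-(d-2+\nu)}$.

The two entries of a slot are that point and its translate by $\tau$ in the last coordinate. Write entry $j$ as $p_j=(\xi_j,\zeta_j)$. Distinct entries are at distance at least $\tau$.

There is one block for each value $\zeta$ of the second component. On block $\zeta$, put

$$u_j=(1,\ \xi_j,\ \|\xi_j\|^2+\|\zeta_j-\zeta\|^2)\in\Re^d.$$

On block $\zeta_j$, define

$$c_j=(\rho-\|\xi_j\|^2,\ 2\xi_j,\ -1),$$

and include the shield $2c_j-(2\rho,0,0)$. Since $c_j^\top u_{j'}=\rho-\|p_j-p_{j'}\|^2$, this is a unit with $W=C\tau^{-\nu}$.

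Let $z=\sum_j\pi_ju_j$ with real coefficients. Its first coordinate in every block is $t=\sum_j\pi_j$. Let $I$ be empty if $t\le0$. Otherwise, let $I$ consist of the entries $j$ such that

$$c_j^\top z\ge-C_1\rho t,\qquad c_{j'}^\top z\le C_1\rho t\ \text{ for all entries }j'\text{ with }\zeta_{j'}=\zeta_j,$$

where $C_1$ is a large constant.

*Only entries in $I$ affect the response.* In one block, let $g'$ be obtained from $g$ by dropping the forbidden entries outside $I$. Let $p$ solve (5.2) for $g'$. Optimality gives

$$z=p'+g'(p)n,$$

where $p'=(1+\theta)p$ with $\theta\ge0$, and $n\in\partial g'(p)$ has norm at most $C$. Let $t'$ be the first coordinate of $p'$.

Suppose that a dropped entry has $c_j^\top p>g'(p)$. By homogeneity, the same holds at $p'$. Comparing with zero and with the shields gives

$$0\le g'(p')<c_j^\top p'<2\rho t',\qquad c_{j'}^\top p'<2\rho t'\ \text{ for all }j'\text{ in this block}.$$

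Hence $\|z-p'\|\le C\rho t'$. For small $\rho$ and large $C_1$, this implies $j\in I$, a contradiction. So $g(p)=g'(p)$. Since $g\ge g'$, the two problems have the same minimizer and value.

*The set $I$ is small.* For $t>0$, put $\bar p=(\bar\xi,\bar\zeta)=\sum_j\pi_jp_j/t$. Then

$$c_j^\top z/t=\varkappa-\|p_j-\bar p\|^2$$

for a number $\varkappa$ independent of $j$. The first components of the entries in a block form a product set $\Xi$, which is the same for all blocks.

If block $\zeta$ has an entry in $I$, then

$$\big|\varkappa-\operatorname{dist}(\bar\xi,\Xi)^2-\|\zeta-\bar\zeta\|^2\big|\le C_1\tau^2.$$

For $\nu=2$, Lemma 5.3 applied to the points and their translates leaves $O(\log(1/\tau))$ such blocks. For $\nu=0$, there is only one block.

Within such a block, $j\in I$ implies

$$\|\xi_j-\bar\xi\|^2\le\operatorname{dist}(\bar\xi,\Xi)^2+2C_1\tau^2.$$

The coordinates of $\Xi$ are $\tau$-separated, so each coordinate of $\xi_j$ has $O(1)$ possible values. Therefore $\Pi=O(\log M)$.

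We can thus satisfy $M\ge32k\Pi$ with $M\le Ck\log2k$. Then

$$\rho^2/W\ge c\tau^{4+\nu}\ge cM^{-(4+\nu)/(d-2+\nu)}=cM^{-2/\alpha'},$$

and Lemma 5.2 completes the proof. □

## 6. Conclusions and future work

For separable strongly convex problems with fixed block dimension, the rate $O(1/k^2)$ is optimal in the worst case when trial multipliers must be nonnegative. When either sign is allowed and $N$ is polynomially bounded, it can be improved for every block dimension, although all blocks still receive the same multiplier. Scalar blocks then need only polylogarithmically many iterations. For $d\ge2$ the best rate is polynomial, with exponent between $2+2/\alpha$ and $2+2/\alpha'$.

Several questions remain open. We have not determined the exact exponent for any $d\ge2$; for $d=2$ it lies in $[4,5]$. Our lower bounds use exponentially many inequalities and the radius $\|A^\top(\lambda^0-\lambda^*)\|$. Faster rates may hold for equality constraints, for polynomially many constraints, or in terms of $\|A\|\|\lambda^0-\lambda^*\|$. Finally, Algorithm 1 uses block objective values and solves expensive auxiliary problems. A version that needs no function values and has inexpensive multiplier updates would be of practical interest.

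## References

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, *Iterative refinement for $\ell_p$-norm regression*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019.

[2] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[3] A. Beck and M. Teboulle, *A fast dual proximal gradient algorithm for convex minimization and applications*, Oper. Res. Lett. **42** (2014), 1–6.

[4] E. M. Bronshteyn and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J. **16** (1975), 852–853.

[5] S. Bubeck and R. Eldan, *The entropic barrier: exponential families, log-concave geometry, and self-concordance*, Math. Oper. Res. **44** (2019), 264–276.

[6] H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan, *Secure computation from random error correcting codes*, Proc. EUROCRYPT, 2007.

[7] G. B. Dantzig and P. Wolfe, *Decomposition principle for linear programs*, Oper. Res. **8** (1960), 101–111.

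[8] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

[9] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory **10** (1974), 227–236.

[10] D. S. Hochbaum and J. G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization*, J. ACM **37** (1990), 843–862.

[11] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math. **12** (1960), 363–366.

[12] P. Klein and N. E. Young, *On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms*, arXiv:cs/0205046.

[13] C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, *New variants of bundle methods*, Math. Program. **69** (1995), 111–147.

[14] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms **30** (2007), 307–358.

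[15] I. Necoara and V. Nedelcu, *Distributed dual gradient methods and error bound conditions*, arXiv:1401.4398, 2014.

[16] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. **103** (2005), 127–152.

[17] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput. **22** (1993), 211–219.

[18] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. **185** (2021), 1–35.

[19] M. Tao and X. Yuan, *Accelerated Uzawa methods for convex optimization*, Math. Comp. **86** (2017), 1821–1845.

[20] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, 2008.

[21] S. Zhang and X. A. Sun, *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Math. Program. **196** (2022), 935–985.
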